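# Polynomial Pieces of the Overlap of Convex Polytopes under Translation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which polynomials can describe the overlap of two convex polytopes in $\mathbb{R}^d$, $d\ge 3$, as one of them is translated. The overlap is piecewise polynomial, and each piece has degree at most $d$ and a concave $d$th root on its cell. We prove a converse. Every polynomial of degree at most $d$ that is positive with a concave $d$th root on some open set is a piece, provided that it is not a translate of a form of degree $d$. A polynomial excluded by this proviso becomes a piece when any sufficiently small positive constant is subtracted. The cell may be small, but $3d\binom{2d}{d}$ bounding hyperplanes suffice, which is optimal within a factor $3d^2$. We also show that the maximum overlap of two rational polytopes has algebraic degree at most $(d-1)^d$, and that this degree is attained with the full symmetric Galois group. The construction further shows that every nonzero Lorentzian polynomial of degree at least three becomes a volume polynomial of convex polytopes after an invertible linear substitution.

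## 1 Introduction

A common way to compare two shapes is to slide one over the other until their *overlap*, the volume that they share, is as large as possible. As a function of the translation, the overlap is also known as the cross covariogram [5]. We study what this function can look like locally when the shapes are convex polytopes in $\mathbb{R}^d$, $d \ge 3$.

For polygons, Mount et al. [17] showed that the overlap is piecewise quadratic. De Berg et al. [4] used the concavity of its square root to maximize it for convex polygons with $n$ edges in $O(n\log n)$ time. Chan and Hair [8] improved this to linear expected time.

Algorithms for higher dimensions were given by Ahn, Brass and Shin [1], Fukuda and Uno [9], and Ahn, Cheng and Reinbacher [2]. Two properties drive the last of these: the overlap consists of polynomial pieces of degree at most $d$, and its $d$th root is concave. The algorithm prunes the space of translations until one piece is left. It then maximizes that piece, assuming that polynomial systems of constant size can be solved in constant time. Which polynomials can reach this last step? Do the pieces have some third property that would make it easier? To our knowledge, this has not been asked. The closest work on the overlap function is by Bianchi, Burchard and Lin [6], who studied when its concavity is strict.

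A related classical problem is to characterize the *volume polynomials* $\mathrm{vol}(x_1K_1+\dots+x_nK_n)$ of convex bodies. Shephard [21] solved it for two bodies and Heine [13] for three planar bodies. Brändén and Huh [7] proved that volume polynomials are Lorentzian. The converse fails in general [7, 16, 21]; see Huh's survey [14]. These realization results do not apply directly to overlaps, where some facets stand still and all the others follow one translation.

We show that there is no third property, except possibly for translates of forms of degree $d$. Any other polynomial of degree at most $d$ that is positive with a concave $d$th root on an open set is a piece, and we determine exactly the translations at which it can occur (Theorems 1 and 2). Translates of forms are realized only up to an arbitrarily small additive constant. They never occur on a full-dimensional cell that contains an optimal translation, so the description of the pieces on such cells is complete. The number of hyperplanes that we use depends on $d$ alone.

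There are two consequences. First, the largest algebraic degree of the maximum overlap of rational polytopes is exactly $(d-1)^d$, and already in $\mathbb{R}^3$ the optimum need not be expressible by radicals (Theorem 3). So an exact algorithm needs an assumption like the one in [2]. Impossibility results of this kind go back to Bajaj [3]. Second, in degree at least three, nonzero Lorentzian polynomials and nonzero volume polynomials are the same up to an invertible linear substitution (Theorem 4).

## 2 Preliminaries

We write $\mathrm{int}(X)$ for the relative interior of a convex set $X$, $h_X$ for its support function, and $X+Y$ for the Minkowski sum. A polyhedron is *rational* if it is defined by inequalities with rational coefficients. A *form* is a homogeneous polynomial. The derivative in direction $v$ is $\partial_v$. We write $p\doteq q$ if $p-q$ is constant. A polynomial $\varphi$ is *root-concave* on a non-empty open convex set $\Omega$ if $\varphi>0$ and $\varphi^{1/d}$ is concave on $\Omega$.

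We use the following facts [20]. For $d$-dimensional convex bodies $K_i$ in $\mathbb{R}^d$ and $x_i\ge0$, the volume of $\sum x_iK_i$ is a form of degree $d$ in the $x_i$. For two such bodies,
$$\mathrm{vol}((1-t)K+tL)=\sum_{j=0}^d\binom dj V_j\,t^j(1-t)^{d-j},\qquad t\in[0,1], \tag{1}$$
where $V_j>0$ and $V_j^2\ge V_{j-1}V_{j+1}$. The $d$th root of (1) is concave, and it is affine only if $K$ and $L$ are homothetic.

Let $P_1$ and $P_2$ be $d$-dimensional convex polytopes. As in [2], put $Q_\alpha=(P_1+\alpha)\cap P_2$. The function $\mathrm{vol}(Q_\alpha)^{1/d}$ is concave where $Q_\alpha\ne\emptyset$. For faces $f$ of $P_1$ and $g$ of $P_2$, including the polytopes themselves, put $\gamma_{f,g}=\{\alpha:(\mathrm{int}(f)+\alpha)\cap \mathrm{int}(g)\neq\emptyset\}$. Let $\Gamma$ consist of the sets $\gamma_{f,g}$ of dimension less than $d$.

The *type* of $\alpha$ is the set of pairs $(f,g)$ with $\alpha\in\gamma_{f,g}$. The relative boundary of each $\gamma_{f,g}$ is a union of elements of $\Gamma$. So $\bigcup\Gamma$ is closed and the type is locally constant outside it. We call $\alpha$ *regular* if $\alpha\notin\bigcup\Gamma$ and $\mathrm{vol}(Q_\alpha)>0$. Regular translations lie in the $d$-dimensional cells of the arrangement of $\Gamma$.

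A set of halfspaces is *transversal* to a polytope $P$ if none of their hyperplanes contains a vertex of $P$ and no two of the hyperplanes meet in $P$. If the halfspaces of $P_1+\alpha$ are transversal to $P_2$, then $\alpha\notin\bigcup\Gamma$. Indeed, $\alpha\in\gamma_{f,g}\in\Gamma$ would force $f$ to be a facet and $g$ to lie in the hyperplane of $f+\alpha$.

**Lemma 1** *Let $C$ be a relatively open convex set on which the type is constant and $\mathrm{vol}(Q_\alpha)>0$. Then $Q_{(1-t)\alpha+t\alpha'}=(1-t)Q_\alpha+tQ_{\alpha'}$ for $\alpha,\alpha'\in C$ and $t\in[0,1]$. Hence $\mathrm{vol}(Q_\alpha)$ is a polynomial of degree at most $d$ on $C$.*

*Proof.* The right side lies in the left side by convexity. A vertex $x$ of the left side is the only point of $(\mathrm{int}(f)+(1-t)\alpha+t\alpha')\cap \mathrm{int}(g)$ for some $f$ and $g$. Since the type is constant, there are points $y\in(\mathrm{int}(f)+\alpha)\cap \mathrm{int}(g)$ and $y'\in(\mathrm{int}(f)+\alpha')\cap \mathrm{int}(g)$. Then $(1-t)y+ty'$ must be $x$. ◻

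If $\alpha_0$ is regular, the polynomial that equals $\mathrm{vol}(Q_\alpha)$ near $\alpha_0$ is the *piece at $\alpha_0$*. A polynomial is a *piece* if it arises in this way for some $P_1$, $P_2$ and $\alpha_0$.

The next construction is due to Shephard [21]. We include a proof because we need the number of facets.

**Lemma 2** *Let $k\ge2$, and let $b_0,\dots,b_k>0$ be such that the ratios $\lambda_j=b_j/b_{j-1}$ strictly decrease. Let $K\subset\mathbb{R}^k$ be a simplex of volume $b_0$ with edge vectors $e_1,\dots,e_k$ at one vertex. Let $L$ be its image under the linear map $e_j\mapsto\lambda_je_j$. Then $K+L$ has $2k$ facets, and $\mathrm{vol}(xK+yL)=\sum_j\binom kj b_jx^{k-j}y^j$ for $x,y\ge0$.*

*Proof.* We may assume that $x,y>0$, the vertex is the origin, and the $e_j$ are the standard basis. The facets of $xK+yL$ whose outer normal $w$ has no positive coordinate lie in the $k$ coordinate hyperplanes.

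For any other $w$, let $I$ and $J$ be the sets of indices that maximize $w_i$ and $\lambda_iw_i$, respectively. The face with normal $w$ is $x\,\mathrm{conv}\{e_i:i\in I\}+y\,\mathrm{conv}\{\lambda_ie_i:i\in J\}$. Since the $\lambda_i$ strictly decrease, $\max J\le\min I$. So the face is a facet exactly when $J=\{1,\dots,j\}$ and $I=\{j,\dots,k\}$ for some $j$. This happens for $w_i=\min(1,\lambda_j/\lambda_i)$. The pyramid over this facet with apex $0$ has volume
$$\frac{\lambda_1\cdots\lambda_{j-1}\,(x+\lambda_jy)\,x^{k-j}y^{j-1}}{k\,(k-j)!\,(j-1)!}.$$
The sum over $j\in[1,k]$ is $\sum_{j=0}^k\lambda_1\cdots\lambda_j\,x^{k-j}y^j/(j!(k-j)!)$. This is the claimed formula because $b_0=1/k!$. ◻

## 3 Overview

We use two definitions for a polynomial $\varphi$ on $\mathbb{R}^d$.

- $\varphi$ is *conical* if $\varphi(\alpha)=F(\alpha-o)$ for a point $o$ and a form $F$ of degree $d$.
- $\varphi$ is *admissible at $\alpha_0$* if $\deg\varphi\le d$, $\varphi(\alpha_0)>0$, the Hessian of $\varphi^{1/d}$ at $\alpha_0$ is negative semidefinite, and $\partial_v\varphi\equiv0$ for every $v$ in the kernel of this Hessian.

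If the Hessian is negative definite, the last condition is empty, and the Taylor coefficients of orders $3,\dots,d$ are unrestricted. For example, $1-\|\alpha\|^2+c\,\alpha_1\alpha_2\alpha_3$ is admissible at $0$ for every $c$. The polynomial $1-\alpha_1^4$ on $\mathbb{R}^4$ is root-concave near $0$ but is not admissible at $0$.

The main task is to realize every admissible polynomial. A facet of $P_1$ with unit normal $u$ moves by $u\cdot\alpha$. If it cuts off a cap of $P_2$ that meets no other facet of $P_1$, it subtracts a function of $u\cdot\alpha$ from the overlap. We therefore split the target into univariate polynomials $q_i(u_i\cdot\alpha)$ and build one cap for each.

Cutting off a single vertex only gives $c(\delta-u\cdot\alpha)^d$. We need caps with arbitrary coefficients. They must also be tiny and flat, so that many of them fit on one convex polytope. Both needs are met by making the base of a cap small while keeping the rate at which its sections grow in volume. The concavity condition on the sections then holds regardless of the higher coefficients, so Lemma 2 realizes them over a short range of depths. For $d\ge3$, the same choice forces the cap to flatten.

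We join the caps into a *dome*. If $\nabla\varphi(\alpha_0)=0$, we close a prism with two domes. Otherwise, we use one dome to blunt a cone, and one more facet of $P_1$ cuts across the cone and supplies the gradient. In both cases, sliding the domes adjusts the constant term.

## 4 Construction

### 4.1 How the polynomial is split

It is classical that polynomials are sums of univariate polynomials in linear forms [19]. We also need the summands to be strictly convex at the base point.

**Lemma 3** *Let $U$ be a linear subspace of dimension $m\ge1$ in a Euclidean space. Let $\psi$ be a polynomial of degree at most $d$ that depends only on the orthogonal projection to $U$. Suppose that $\nabla\psi(\alpha_0)=0$ and the Hessian at $\alpha_0$ is positive definite on $U$. There are $N\le\binom{m+d-1}{d}+m$ pairwise non-parallel unit vectors $u_i\in U$ such that:*

(i) *For each $j\in[1,d]$, the powers $(u_i\cdot\alpha)^j$ span the forms of degree $j$ on $U$.*

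(ii) *$\psi(\alpha)\doteq\sum_iq_i(u_i\cdot\alpha)$, where $\deg q_i\le d$, $q_i'(u_i\cdot\alpha_0)=0$ and $q_i''(u_i\cdot\alpha_0)>0$.*

*Both properties persist, with other $q_i$, if the $u_i$ are negated or slightly perturbed within $U$.*

*Proof.* Assume that $\alpha_0=0$. The $d$th powers of linear forms span the forms of degree $d$, so choose a basis $(u_i\cdot\alpha)^d$. Differentiation gives (i). For small $\theta>0$, the quadratic part of $\psi$ minus $\theta\sum_i(u_i\cdot\alpha)^2$ is positive definite on $U$. So it is a positive combination of $m$ further squares. Add their unit vectors and merge parallel ones. The quadratic part now has a positive coefficient for every $u_i$, and the higher parts can be expanded by (i). Spanning is an open condition, and the coefficients can be chosen to vary continuously with the $u_i$. This gives the last statement. ◻

### 4.2 How the caps work

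A sequence $(q_\nu)$ of univariate polynomials of degree at most $d$ is *suitable at $s_0$* if $q_\nu'(s_0)<0$ for all $\nu$, and the sequence converges to a polynomial $q$ with $q'(s_0)=0$ and $q''(s_0)>0$. Neighborhoods in the following statements may depend on $\nu$.

**Lemma 4** *Let $u$ be a unit vector, let $p\in\mathbb{R}^d$, and let $(q_\nu)$ be suitable at $s_0=u\cdot p$. For large $\nu$, there are polyhedra $D_\nu$, each defined by $2d-2$ halfspaces, such that:*

(i) *$\mathrm{vol}(D_\nu\cap\{u\cdot x\ge s\})\doteq q_\nu(s)$ for $s$ near $s_0$, and no vertex of $D_\nu$ satisfies $u\cdot x=s_0$.*

(ii) *The caps $D_\nu\cap\{u\cdot x\ge s_0\}$ converge to the point $p$ in the Hausdorff distance.*

(iii) *Every compact subset of $\{u\cdot x<s_0\}$ lies in $D_\nu$ for large $\nu$.*

*Proof.* Let $k=d-1\ge2$. Write a point $x$ as $(y,r)$, where $r=s_0-u\cdot x$ is its depth and $y\in\mathbb{R}^k$ is the projection of $x-p$ along $u$. The section at a depth $r$ near $0$ must have volume $\sigma(r)=-q_\nu'(s_0-r)$. Put $\delta=\sigma(0)>0$ and $\mu=\sigma'(0)/(k\delta)$. As $\nu\to\infty$, $\delta$ tends to zero, $\sigma'(0)$ has a positive limit, and $\sigma''(0)$ is bounded. Hence $\mu=\Theta(1/\delta)$, and for large $\nu$,
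$$(k-1)\sigma'(0)^2>k\,\sigma(0)\sigma''(0). \tag{2}$$

Fix such a $\nu$. Take an interval $[r_0,r_0+\eta]$ with $0$ in its interior, and write $\sigma(r_0+t\eta)=\sum_j\binom kj b_jt^j(1-t)^{k-j}$. As $\eta\to0$,
$$b_j=\sigma(r_0)+\frac jk\sigma'(r_0)\eta+\frac{j(j-1)}{2k(k-1)}\sigma''(r_0)\eta^2+O(\eta^3).$$
Therefore $b_j/b_{j-1}=1+\mu\eta+O(\eta^2)$ and
$$b_j^2-b_{j-1}b_{j+1}=\left(\frac{\sigma'(0)^2}{k^2}-\frac{\sigma(0)\sigma''(0)}{k(k-1)}\right)\eta^2+O(\eta^3).$$
By (2), Lemma 2 applies when $\eta$ is small.

To obtain $K$, take a fixed simplex of volume one with the origin in its interior. Scale its coordinates by factors in $[\delta^{1/k}/2,\,2\delta^{1/k}]$ whose product is $b_0$. Then $K$ lies between two balls of radius $\Theta(\delta^{1/k})$ around the origin. The map that takes $K$ to $L$ is $(1+\mu\eta)I+O(\eta^2)$. So we can fix $\eta\le1/\mu$ such that
$$(1+\mu\eta/2)K\subseteq L\subseteq(1+2\mu\eta)K.$$
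For each of the $2k$ facet normals $w$ of $K+L$, write $h_L(w)=(1+\mu_w\eta)h_K(w)$, where $\mu_w\in[\mu/2,2\mu]$. Define $D_\nu$ by the inequalities
$$w\cdot y\le\big(1+\mu_w(r-r_0)\big)\,h_K(w).$$

These normals include all facet normals of $(1-t)K+tL$ for $t\in[0,1]$. So this polytope is the section of $D_\nu$ at depth $r_0+t\eta$, and its volume is $\sigma(r_0+t\eta)$. The part of $D_\nu$ between depths $r_0$ and $r_0+\eta$ is the convex hull of its two end sections, so there is no vertex at depth $0$.

Every section at depth $r\le0$ lies in $3K$, and it is empty if $r<r_0-2/\mu$. This gives (ii). It also shows that the caps are bounded, so integrating $\sigma$ gives (i). The section at depth $r>0$ contains $(\mu r/2)K$, and hence a ball of radius $\Omega(r\delta^{1/k-1})$ around the origin. Since $k\ge2$, (iii) follows. ◻

**Lemma 5** *Let $u_1,\dots,u_N$ be distinct unit vectors, let $\rho>0$, and let $a\in\mathbb{R}^d$. For $s\in\mathbb{R}^N$, let $S(s)=\{x:u_i\cdot x\le\rho+s_i\text{ for all }i\}$. Put $s^0_i=u_i\cdot a$, and let $(q_{i,\nu})$ be suitable at $s_i^0$. For large $\nu$, there are polyhedra $D_\nu$, called domes, each defined by $(2d-2)N$ halfspaces, such that:*

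(i) *$\mathrm{vol}(D_\nu\setminus S(s))\doteq\sum_iq_{i,\nu}(s_i)$ for $s$ near $s^0$, and no hyperplane of $S(s^0)$ contains a vertex of $D_\nu$.*

(ii) *The $i$th cap $D_\nu\cap\{u_i\cdot x\ge\rho+s_i^0\}$ converges to $p_i=a+\rho u_i$.*

(iii) *Every compact subset of $\mathrm{int}(S(s^0))$ lies in $\mathrm{int}(D_\nu)$ for large $\nu$.*

*Proof.* Apply Lemma 4 to $u_i$, $p_i$ and $q_{i,\nu}(s-\rho)$ to get $D_{i,\nu}$. Put $D_\nu=\bigcap_iD_{i,\nu}$. For $j\ne i$ we have $u_j\cdot p_i<u_j\cdot p_j$. So there are fixed disjoint balls around the points $p_i$ such that, for large $\nu$, the $i$th ball lies in $D_{j,\nu}$ for all $j\ne i$. In this ball, $D_\nu$ coincides with $D_{i,\nu}$. For large $\nu$, the interior of the ball contains the caps of $D_{i,\nu}$ at all levels near $\rho+s_i^0$. So (i) and (ii) follow from Lemma 4. For (iii), apply Lemma 4(iii) to a compact neighborhood of the given set. ◻

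### 4.3 The assembly of the polytopes

#### 4.3.1 Zero gradient

In the next lemma the slabs move independently of each other. Section 6.2 uses this extra freedom.

**Lemma 6** *Let $z$ be a unit vector, and let $u_1,\dots,u_N$, $N\ge1$, be distinct unit vectors with $u_i\cdot z>0$. Let $a\in\mathbb{R}^d$ and $s_i^0=u_i\cdot a$. Let $\Phi(s)\doteq-\sum_iq_i(s_i)$, where $\deg q_i\le d$, $q_i'(s_i^0)=0$, $q_i''(s_i^0)>0$ and $\Phi(s^0)>0$. There are a polytope $P$ with at most $(4d-4)N+d$ facets and numbers $c_i>0$ such that*
$$Z(s)=\{x:|u_i\cdot x-s_i|\le c_i\text{ for all }i\}$$
*satisfies $\mathrm{vol}(P\cap Z(s))=\Phi(s)$ for $s$ near $s^0$. The halfspaces of $Z(s^0)$ are transversal to $P$.*

*Proof.* Let $T$ be an infinite prism parallel to $z$ over a $(d-1)$-simplex. Choose it to contain the ball of radius $2\rho$ around $a$ and to lie within distance $c\rho$ of the line $a+\mathbb{R}z$, where $c$ depends only on $d$. Let $\beta$ be the volume of its orthogonal cross-section, and put $t_0=(c+2)\rho/\min_i(u_i\cdot z)$. Fix $\rho$ so small that $4t_0\beta<\Phi(s^0)$. Then fix $t_1$ with $2(t_1-t_0)\beta>\Phi(s^0)$.

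For each sign, apply Lemma 5 to the vectors $\pm u_i$ and the polynomials $\frac12q_i(\pm s)-s/\nu$, which are suitable at $\pm s_i^0$. Call the domes $D^\pm$, and put $S^\pm=\{x:\pm u_i\cdot(x-a)\le\rho\text{ for all }i\}$.

Call $z\cdot(x-a)$ the height of $x$. The points of $T$ with height at most $-t_0$ lie in $\mathrm{int}(S^+)$, and those with height at least $t_0$ lie outside $S^+$. So for large $\nu$:

- The caps of $D^+$ are disjoint, lie in $\mathrm{int}(T)$, and have heights in $(-t_0,t_0)$.
- All points of $T\cap D^+$ have height less than $t_0$.
- The points of $T$ with height in $[-3t_1,-t_0]$ lie in $\mathrm{int}(D^+)$.

The same holds for $D^-$ with the heights negated. Fix such a $\nu$. For $t\in[t_0,t_1]$, define
$$P=T\cap(D^++tz)\cap(D^--tz),\qquad c_i=\rho+t\,u_i\cdot z.$$
Only the upper dome cuts $P$ at positive heights, and only the lower dome does so at negative heights. For $s$ near $s^0$, the set $P\setminus Z(s)$ therefore consists of the $2N$ disjoint translated caps. Transversality follows from Lemma 5(i). The $i$th upper cap is cut at parameter $s_i$ and the $i$th lower cap at parameter $-s_i$. So the terms $\mp s_i/\nu$ cancel and $\mathrm{vol}(P\cap Z(s))\doteq\Phi(s)$.

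Finally, $\mathrm{vol}(P\cap Z(s^0))$ is affine in $t$ with slope $2\beta$, and it is at most $4t_0\beta$ at $t=t_0$. So it equals $\Phi(s^0)$ for some $t\in[t_0,t_1]$. ◻

From now on, $\varphi$ is admissible at $\alpha_0$, and $U$ is the orthogonal complement of the kernel of the Hessian of $\varphi^{1/d}$ at $\alpha_0$. Thus $\varphi$ depends only on the projection to $U$. Put $N_d=\binom{2d-1}{d}+d$.

**Lemma 7** *If $\nabla\varphi(\alpha_0)=0$, then $\varphi$ is the piece at $\alpha_0$ for two polytopes with at most $(4d-2)N_d+2d+1$ bounding hyperplanes in total.*

*Proof.* If $U=\{0\}$, then $\varphi$ is constant and two nested simplices suffice. Otherwise, apply Lemma 3 to $-\varphi$. Choose $z$ orthogonal to no $u_i$, and negate vectors so that $u_i\cdot z>0$. Apply Lemma 6 with $a=\alpha_0$ and $\Phi(s^0)=\varphi(\alpha_0)$. Put $P_2=P$ and $P_1=Z(0)\cap B$, where $B$ is a simplex with $P\subset \mathrm{int}(B)+\alpha_0$. The lemma follows because $Z(0)+\alpha=Z(u_1\cdot\alpha,\dots,u_N\cdot\alpha)$. ◻

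#### 4.3.2 Non-zero gradient

**Lemma 8** *If $\nabla\varphi(\alpha_0)\ne0$, then $\varphi$ is the piece at $\alpha_0$ for two polytopes with at most $(2d-1)N_d+2d+3$ bounding hyperplanes in total.*

*Proof.* By translating $P_1$, we may assume that $\alpha_0=0$. Let $\xi=\nabla\varphi(0)\in U$. For $c>0$, put $b=dc$ and $\pi(\alpha)=c\,(1+\xi\cdot\alpha/b)^d$. At $0$, the polynomial $\pi-\varphi$ has zero gradient and Hessian $\frac{d-1}{dc}\xi\xi^{\mathsf T}-\nabla^2\varphi(0)$. For $c=\varphi(0)$, this matrix is a negative multiple of the Hessian of $\varphi^{1/d}$, so it is positive definite on $U$. Fix $c$ such that it is still positive definite on $U$ and
$$c-8^{-d}c<\varphi(0)<c.$$
Apply Lemma 3 to $\pi-\varphi$ to get $u_i$ and $q_i$.

*The cone.* Take a $(d-1)$-simplex $\tau$ in the hyperplane $\xi\cdot x=b$ such that $\mathrm{conv}(\{0\}\cup\tau)$ has volume $c$. Slide $\tau$ far within this hyperplane in a generic direction, which keeps this volume. Let $y$ be the centroid of $\tau$. If $u_i$ is parallel to $\xi$, then $u_i\cdot x$ is a non-zero constant on $\tau$. Otherwise, $|u_i\cdot y|$ grows without bound while the variation of $u_i\cdot x$ on $\tau$ stays fixed. So, after negating some $u_i$, we may assume that
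$$u_i\cdot y<0\quad\text{and}\quad\tfrac12<\frac{u_i\cdot x}{u_i\cdot y}<2\qquad\text{for all }i\text{ and all }x\in\tau. \tag{3}$$
Let $Y=\{rx:x\in\tau,\ r\ge0\}$, and call $r$ the level of $rx$. The points of level at most $r$ have volume $cr^d$.

Put $S=\{x:u_i\cdot x\le\rho\text{ for all }i\}$, and choose $t_0\in(0,1/4)$ with $c-(2t_0)^dc>\varphi(0)$. By (3), for $t>0$, the number $u_i\cdot(rx-ty)$ is negative if $r\ge2t$ and positive if $r\le t/2$. In particular, the points of level at least $2t$ lie in $\mathrm{int}(S)+ty$. Fix $\rho>0$ so small that:

- $S+y/4$ contains no point of level at most $1/8$.
- For $t\in[t_0,1/4]$, the ball of radius $2\rho$ around $ty$ lies in $\mathrm{int}(Y)$ below level $1/2$.

*The gradient.* The caps contribute a small linear term, which we cancel by tilting the facet that crosses the cone. Put $\xi_\nu=\xi-\frac1\nu\sum_iu_i\in U$. For large $\nu$ and all $r\ge0$, we have $\mathrm{vol}(Y\cap\{\xi_\nu\cdot x\le r\})=v_\nu r^d$, where $v_\nu\to c/b^d$. Define $b_\nu>0$ by $dv_\nu b_\nu^{d-1}=1$, so that $b_\nu\to b$. Let $G_\nu=\{x:\xi_\nu\cdot x\le b_\nu\}$. For small $\alpha$, the volume of $Y\cap(G_\nu+\alpha)$ is
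$$\pi_\nu(\alpha)=v_\nu(b_\nu+\xi_\nu\cdot\alpha)^d.$$
This polynomial has gradient $\xi_\nu$ at $0$ and converges to $\pi$. Hence $\pi_\nu-\varphi$ converges to $\pi-\varphi$ and has linear part $-\frac1\nu\sum_iu_i\cdot\alpha$. Expand the parts of degree $2,\dots,d$ of $\pi_\nu-\pi$ by Lemma 3(i), with coefficients that tend to zero. We obtain
$$\pi_\nu(\alpha)-\varphi(\alpha)\doteq\sum_iq_{i,\nu}(u_i\cdot\alpha),\qquad q_{i,\nu}\to q_i,\qquad q_{i,\nu}'(0)=-1/\nu. \tag{4}$$
These sequences are suitable at $0$. Let $D_\nu$ be their dome with $a=0$.

*The polytopes.* Let $Y_2$ be the part of $Y$ up to level $2$, and let $B$ be a simplex with $Y_2\subset \mathrm{int}(B)$. For $t\in[t_0,1/4]$, put
$$P_1=B\cap G_\nu\cap(S+ty),\qquad P_2=Y_2\cap(D_\nu+ty).$$
The points $rx-ty$ with $x\in\tau$, $t\in[t_0,1/4]$ and $r\in[2t,2]$ form a compact subset of $\mathrm{int}(S)$. So for large $\nu$ and all $t$, the polytope $P_2$ agrees with $Y_2$ from level $2t$ upwards. The translated caps are disjoint and lie in $\mathrm{int}(Y)$ below level $1/2$. The hyperplane of $G_\nu$ crosses $Y$ strictly between levels $1/2$ and $2$. Therefore, the halfspaces of $P_1$ are transversal to $P_2$. For small $\alpha$, Lemma 5(i) and (4) give
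$$\mathrm{vol}(Q_\alpha)=\pi_\nu(\alpha)-\mathrm{vol}(Y_2\setminus P_2)-\mathrm{vol}(D_\nu\setminus(S+\alpha))\doteq\varphi(\alpha).$$

The value $\mathrm{vol}(Q_0)$ is continuous in $t$. It is at least $\pi_\nu(0)-(2t_0)^dc$ at $t=t_0$ and at most $\pi_\nu(0)-8^{-d}c$ at $t=1/4$. Since $\pi_\nu(0)\to c$, for large $\nu$ some $t$ gives $\mathrm{vol}(Q_0)=\varphi(0)$. ◻

The bounds in Lemmas 7 and 8 are both at most $(2d-1)\binom{2d}d+4d^2+1\le3d\binom{2d}d$.

This is close to optimal. A pair of polytopes with $n$ bounding hyperplanes depends on $nd$ parameters and has finitely many pieces. Volume is a semialgebraic function of the hyperplanes. So the pieces of all such pairs lie in a semialgebraic set of dimension at most $nd$. On the other hand, the polynomials of degree at most $d$ form a space of dimension $\binom{2d}d$, and all those near $1-\|\alpha\|^2$ are admissible at $0$.

**Theorem 1** *Let $d\ge3$ and let $\varphi$ be admissible at $\alpha_0$. There are two convex polytopes in $\mathbb{R}^d$, with at most $3d\binom{2d}d$ bounding hyperplanes in total, for which $\alpha_0$ is regular and $\varphi$ is the piece at $\alpha_0$. Some admissible polynomials require at least $\frac1d\binom{2d}d$ hyperplanes.*

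## 5 A characterization of the pieces

We first show that concavity can degenerate at a single point of a cell only for a global reason.

**Lemma 9** *Let $C$ be as in Lemma 1 and let $\varphi$ be its polynomial on $\mathrm{aff}(C)$. Suppose that $\partial_v^2(\varphi^{1/d})(\alpha_0)=0$ for some $\alpha_0\in C$ and some $v$ parallel to $C$. Then either $\partial_v\varphi\equiv0$, or $\varphi(o+r(\alpha-o))\equiv r^d\varphi(\alpha)$ for some $o\in\mathrm{aff}(C)$. In the second case, $\alpha_0$ is not a critical point of $\varphi$.*

*Proof.* Scale $v$ so that $\alpha_0\pm v\in C$. Let $p(t)$ be the polynomial (1) for $K=Q_{\alpha_0-v}$ and $L=Q_{\alpha_0+v}$. By Lemma 1, $p(t)=\varphi(\alpha_0+(2t-1)v)$. For any sequence $(a_j)$,
$$\begin{aligned}&(a_j+a_{j+1})^2-(a_{j-1}+a_j)(a_{j+1}+a_{j+2})\\&\qquad=(a_j^2-a_{j-1}a_{j+1})+(a_{j+1}^2-a_ja_{j+2})+(a_ja_{j+1}-a_{j-1}a_{j+2}).\end{aligned}$$
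If the sequence is positive and log-concave, the three terms on the right are non-negative. So averaging consecutive terms preserves log-concavity, and a result of length at least three is geometric only if the original sequence is.

Average $(V_j)$ in this way $d-2$ times to get $W_0,W_1,W_2$. At $t=1/2$,
$$p=\tfrac14(W_0+2W_1+W_2),\qquad p'=\tfrac d2(W_2-W_0),\qquad p''=d(d-1)(W_0-2W_1+W_2).$$
The hypothesis says that $0=(d-1)p'^2-dpp''=d^2(d-1)(W_1^2-W_0W_2)$. Hence $(V_j)$ is geometric, $p^{1/d}$ is affine, and $K$ and $L$ are homothetic. In particular, $Q_{\alpha_0+v}=(1+\lambda)Q_{\alpha_0}+z$ for some $\lambda$ and $z$.

By Lemma 1, $h(\alpha,u)=h_{Q_\alpha}(u)$ is affine in $\alpha\in C$. Extend it affinely to $\mathrm{aff}(C)$. Then
$$h(\alpha+tv,u)=h(\alpha,u)+t\,(\lambda h(\alpha_0,u)+u\cdot z).$$
If $\lambda=0$, moving along $v$ only translates $Q_\alpha$, so $\partial_v\varphi\equiv0$. Otherwise, the point $o=\alpha_0-v/\lambda$ satisfies $h(o,u)=-u\cdot z/\lambda$. So $Q_{o+r(\alpha-o)}$ is a translate of $rQ_\alpha$ for $\alpha\in C$ and $r$ near $1$, which gives the identity. Differentiating it at $r=1$ gives $(\alpha_0-o)\cdot\nabla\varphi(\alpha_0)=d\varphi(\alpha_0)>0$. ◻

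Thus a piece at $\alpha_0$ is admissible at $\alpha_0$ or conical. To pass from root-concavity to admissibility, we use the following lemma, which is proved in the appendix.

**Lemma 10** *Let $F$ be a form of degree $d$ on $\mathbb{R}^n$ that is root-concave on $\Omega$. Let $e\in\Omega$ maximize the rank of $\nabla^2F$. Then the kernel of $\nabla^2F(e)$ is $W=\{w:\partial_wF\equiv0\}$, and the kernel of $\nabla^2(F^{1/d})(e)$ is $\mathbb{R}e+W$.*

Suppose that $\varphi$ has degree at most $d$ and is root-concave on $\Omega$. The form $F(t,\alpha)=t^d\varphi(\alpha/t)$ is root-concave on the cone over $\{1\}\times\Omega$. Choose $e=(1,\alpha_0)$ as in Lemma 10. Let $v$ be in the kernel of the Hessian of $\varphi^{1/d}$ at $\alpha_0$. The Hessian of $F^{1/d}$ at $e$ is semidefinite and its quadratic form vanishes on $(0,v)$. So $(0,v)=\lambda e+w$ with $w\in W$. If $\lambda=0$, then $\partial_v\varphi\equiv0$. Otherwise, $w$ is a multiple of $(1,o)$ for $o=\alpha_0-v/\lambda$, and then $\varphi(\alpha)=F(0,\alpha-o)$. Hence $\varphi$ is admissible at $\alpha_0$ or conical.

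Suppose that $\varphi$ is conical, and let $0<\varepsilon<\sup_\Omega\varphi$. The function $x\mapsto(x^d-\varepsilon)^{1/d}$ is increasing and concave for $x>\varepsilon^{1/d}$. So $\varphi-\varepsilon$ is root-concave on the part of $\Omega$ where $\varphi>\varepsilon$. A conical polynomial vanishes at its critical points by Euler's identity, whereas $\varphi-\varepsilon$ has the critical value $-\varepsilon$. So $\varphi-\varepsilon$ is not conical. Together with Theorem 1, this proves our main result.

**Theorem 2** *Let $d\ge3$ and let $\varphi$ be a polynomial on $\mathbb{R}^d$.*

(i) *If $\varphi$ is not conical, it is a piece if and only if it has degree at most $d$ and is root-concave on some open set.*

(ii) *If $\varphi$ is not conical, or if $\nabla\varphi(\alpha_0)=0$, then $\varphi$ is the piece at $\alpha_0$ for some pair of convex polytopes if and only if it is admissible at $\alpha_0$.*

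(iii) *If $\varphi$ is conical and root-concave on some open set, then $\varphi-\varepsilon$ is a piece for all sufficiently small $\varepsilon>0$.*

## 6 Two consequences

### 6.1 The algebraic degree of the maximum overlap

Put $\Delta=(d-1)^d$.

**Lemma 11** *If $P_1$ and $P_2$ are rational, there is a number field of degree at most $\Delta$ that contains the maximum overlap and the coordinates of some optimal translation.*

*Proof.* The optimal translations form a compact convex set. Let $\alpha^*$ be an extreme point of it. Take an arrangement of rational hyperplanes on whose cells the type is constant. Let $C$ be the cell that contains $\alpha^*$, and let $k=\dim C$. The polynomial $\varphi$ of $C$ takes rational values at the rational points of $C$. So it has rational coefficients in rational coordinates on $\mathrm{aff}(C)$.

The point $\alpha^*$ is critical for $\varphi$. If the Hessian were singular there, Lemma 9 would make $\alpha^*$ the midpoint of a segment of optimal translations. So $\alpha^*$ is a simple solution of $k$ rational equations of degree at most $d-1$ in $k$ unknowns. Its conjugates are simple solutions too, and Bézout's theorem allows at most $(d-1)^k$ of them. ◻

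For the lower bound, we need rational polytopes although the base point is irrational.

**Lemma 12** *Let $\varphi$ have rational coefficients and degree at most $d$. Suppose that $\varphi(\alpha^*)>0$, $\nabla\varphi(\alpha^*)=0$, and $\nabla^2\varphi(\alpha^*)$ is negative definite. Then $\varphi$ is the piece at $\alpha^*$ for two rational polytopes.*

*Proof.* We repeat the proof of Lemma 7 with rational choices. Here $U=\mathbb{R}^d$, and rational points are dense in the unit sphere. So $z$ and the $u_i$ can be rational. The tuples $(q_i)$ with $\sum_iq_i(u_i\cdot\alpha)\doteq-\varphi(\alpha)$ then form a rational affine space. Choose rational tuples $(q_{i,\nu})$ in this space that converge to the tuple of Lemma 3 and satisfy $|q_{i,\nu}'(u_i\cdot\alpha^*)|<1/\nu$. In Lemma 6, use the polynomials $\frac12q_{i,\nu}(\pm s)-s/\nu$, which are still suitable. Take $\rho$, $T$ and $B$ rational.

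In Lemma 4, use a rational orthonormal basis of $u^\perp$. One is obtained from the reflection that exchanges $u$ and a coordinate vector. Move the axis $y=0$ by at most $\delta$ so that it contains a rational point, which preserves the conclusions. Let the depths $r_0$ and $r_0+\eta$ correspond to rational values of $u\cdot x$. Then the $b_j$ are rational, $K$ can be chosen rational, and the domes are rational.

Near $\alpha^*$, the overlap is now $\varphi+\kappa+2\beta t$, where $\kappa$ is a constant and $\beta$ is rational. For rational $t$, both polytopes are rational, so $\kappa$ is rational. Hence the required value $t=-\kappa/(2\beta)$ is rational. ◻

**Lemma 13** *For $d\ge3$, there are $\varphi$ and $\alpha^*$ as in Lemma 12 such that the minimal polynomial of $\varphi(\alpha^*)$ has degree $\Delta$ and Galois group $S_\Delta$.*

The proof is a standard monodromy argument and is given in the appendix. For the polytopes of Lemma 12, $\alpha^*$ is a strict local maximum of the overlap. By concavity, it is the only optimal translation.

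**Theorem 3** *Let $d\ge3$. The maximum overlap of two rational convex $d$-polytopes in $\mathbb{R}^d$ has algebraic degree at most $(d-1)^d$. For some such pair, the optimal translation is unique, and the maximum overlap has degree $(d-1)^d$ with the full symmetric Galois group.*

Since $\Delta\ge8$, the alternating group $A_\Delta$ is simple and non-abelian. It cannot be a composition factor of the Galois group of the normal closure of a tower whose steps are radical or have degree less than $\Delta$. So, for this pair, neither the maximum overlap nor the optimal translation can be obtained from the input by arithmetic, radicals, and roots of univariate polynomials of degree less than $\Delta$.

### 6.2 Volume polynomials

We need only two facts about Lorentzian polynomials [7]. Every volume polynomial is Lorentzian, and every nonzero Lorentzian polynomial of degree $d$ is root-concave on the positive orthant.

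Let $F$ be a form of degree $d\ge3$ on $\mathbb{R}^n$ that is root-concave on $\Omega$. Choose $e$ as in Lemma 10. Put $\varphi(y)=F(e+y)$ for $y$ in the hyperplane $E=\nabla F(e)^\perp$, which does not contain $e$. The origin is a critical point of $\varphi$, and the Hessian there is negative semidefinite with kernel $W$. If $\varphi$ is constant, then $F$ is the $d$th power of a linear form, and homothetic simplices realize it.

Otherwise, Lemma 3 gives $\varphi(y)\doteq-\sum_{i=1}^Nq_i(w_i\cdot y)$. Apply Lemma 6 to these $q_i$, with $a=0$, $\Phi(0)=F(e)$, and any $N$ distinct unit vectors in an open hemisphere in $\mathbb{R}^d$. For small $y$, the polytope $R(y)=P\cap Z(w_1\cdot y,\dots,w_N\cdot y)$ has volume $F(e+y)$.

By transversality, each vertex of $R(y)$ is a fixed vertex of $P$ or the crossing of a fixed edge of $P$ with a moving hyperplane. So the vertices are affine in $y$. It follows that $R(\sum x_jy_j)\subseteq\sum x_jR(y_j)$ for convex combinations of small $y_j$, and the reverse inclusion holds by convexity.

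Choose small affinely independent $y_1,\dots,y_n\in E$. The matrix $A$ with columns $e+y_j$ is invertible. We have $F(Ax)=\mathrm{vol}(\sum x_jR(y_j))$ when $x\ge0$ and $\sum x_j=1$, and hence for all $x\ge0$ by homogeneity.

**Theorem 4** *For a real form $F$ of degree $d\ge3$ in $n$ variables, the following are equivalent.*

(i) *$F$ is root-concave on some open set.*

(ii) *$F(Ax)$ is nonzero and Lorentzian for some invertible matrix $A$.*

(iii) *$F(Ax)$ is the volume polynomial of $n$ convex $d$-polytopes in $\mathbb{R}^d$ for some invertible matrix $A$.*

*If $F$ itself is nonzero and Lorentzian, the matrix in* (iii) *can have positive entries.*

## 7 Discussion

We have not decided whether every root-concave conical polynomial is a piece without the additive constant. Such polynomials arise when $Q_\alpha$ is the intersection of two cones, and our domes do not respect that structure. Our results are also local, as the short depth range in Lemma 4 makes the cell small. For volume polynomials, some localization is unavoidable because not every Lorentzian polynomial is a volume polynomial. How large a cell can a given piece have? It also remains to determine the pieces when $P_2=P_1$ or $P_2=-P_1$.

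## APPENDIX

## A Two algebraic lemmas

### A.1 Degenerate Hessians

For Lorentzian polynomials, the kernel of the Hessian was determined by Murai, Nagaoka and Yazawa [18]. We assume only root-concavity on an open set. The first step below, that the gradient is constant along lines, is classical [10, 12].

*Proof of Lemma 10.* Put $H(x)=\nabla^2F(x)$ and $H=H(e)$. Euler's identity gives $He=(d-1)\nabla F(e)$ and $e^{\mathsf T}He=d(d-1)F(e)>0$. So the Hessian of $F^{1/d}$ at $e$ is a positive multiple of the quadratic form
$$a\mapsto a^{\mathsf T}Ha-\frac{(a^{\mathsf T}He)^2}{e^{\mathsf T}He}.$$
Its kernel is $\mathbb{R}e+\ker H$. By concavity, the form induced by $H$ on $\mathbb{R}^n/\ker H$ is negative definite on the $H$-orthogonal complement of $e$. Clearly $W\subseteq\ker H$, so it remains to prove the reverse inclusion.

The rank of $H(x)$ is constant near $e$. So $\nabla F$ maps a neighborhood of $e$ onto a manifold whose normal space at $\nabla F(x)$ is $\ker H(x)$. Let $w\in\ker H$. Take a smooth function $g$ that vanishes on this manifold and has gradient $w$ at $\nabla F(e)$. The vector field $h(x)=\nabla g(\nabla F(x))$ lies in $\ker H(x)$. Along its flow lines, $\nabla F$ is constant, so $h$ is constant and the flow lines are straight. Thus $\nabla F(x+th(x))=\nabla F(x)$ for small $t$. Both sides are polynomials in $t$, so this holds for all $t$. Differentiating in $x$ at $e$ gives
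$$H(e+tw)\,(I+tJ)=H\qquad\text{for all }t\in\mathbb{R}, \tag{5}$$
where $J$ is the Jacobian matrix of $h$ at $e$.

We have $J=GH$, where $G$ is the Hessian of $g$. So $J$ vanishes on $\ker H$ and induces an $H$-self-adjoint operator on $\mathbb{R}^n/\ker H$. This operator vanishes on $e$, because $h(re)\in\ker H(re)=\ker H$ for $r$ near $1$. It therefore preserves the complement of $e$, on which $H$ is definite, and so it is diagonalizable over $\mathbb{R}$. A non-zero eigenvalue $\lambda$ would give a vector $a\notin\ker H$ with $Ja=\lambda a$. Then (5) with $t=-1/\lambda$ would give $Ha=0$, a contradiction. Hence $HJ=0$.

The same argument applies at every point $x$ near $e$. So all first derivatives of $h$ at $x$ lie in $\ker H(x)$. Take such fields for a basis of $\ker H$. They span $\ker H(x)$ near $e$, and their derivatives lie in their span, so the span is constant. Consequently $(d-1)\partial_wF(x)=x^{\mathsf T}H(x)w=0$ near $e$, and $w\in W$. ◻

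### A.2 The Galois group of the critical values

We follow Harris [11] and use two of his results. For a dominant generically finite map of irreducible complex varieties, the monodromy group equals the Galois group. This group contains a transposition if some fiber of full multiplicity has exactly one non-simple point, this point is double, and the source is locally irreducible there. We also use Hilbert's irreducibility theorem [15, Chapter 9] in the following form. For a separable polynomial over $\mathbb{Q}(c_1,\dots,c_m)$, the rational specializations that preserve its Galois group and avoid a given hypersurface are dense in $\mathbb{R}^m$.

*Proof of Lemma 13.* Let $\mathcal P$ be the space of complex polynomials of degree at most $d$ in $d$ variables. The set $X=\{(\varphi,x):\nabla\varphi(x)=0\}$ is a vector bundle over $\mathbb{C}^d$, so it is smooth and irreducible. Let $\mathcal P_0\subset\mathcal P$ be the Zariski open set where the part of degree $d$ has no non-zero critical point. By Bézout's theorem, each $\varphi\in\mathcal P_0$ has $\Delta$ critical points, counted with multiplicity. They are distinct for generic $\varphi$, as the example $\sum_i(x_i^d/d-x_i)$ shows. Let $\mathcal G\subseteq S_\Delta$ be the monodromy group of $X\to\mathcal P$.

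Arbitrary values and gradients at two distinct points can be interpolated by a cubic. So the triples $(\varphi,x,x')$ with $x\ne x'$ and $\nabla\varphi(x)=\nabla\varphi(x')=0$ form a vector bundle over an irreducible base. Hence $\mathcal G$ is doubly transitive. The same interpolation shows that $\varphi(x)\ne\varphi(x')$ on a dense open set of triples. So a generic $\varphi$ has distinct critical values.

Now consider the polynomials $x_2^2+\dots+x_d^2+\psi$, where $\psi$ has only terms of degree $3,\dots,d$. At any $x\ne0$, the map $\psi\mapsto\nabla\psi(x)$ is onto. By Sard's theorem, all non-zero critical points are therefore simple for generic $\psi$. For generic $\psi$, the polynomial also lies in $\mathcal P_0$, and its coefficient of $x_1^3$ is non-zero, so the origin is a critical point of multiplicity two. Thus $\mathcal G$ contains a transposition. Being doubly transitive, it equals $S_\Delta$.

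The monic polynomial whose roots are the critical values is defined over the field generated over $\mathbb{Q}$ by the coefficients of $\varphi$. Its Galois group over this field contains $\mathcal G$, so it is $S_\Delta$. By Hilbert's theorem, there are rational $\varphi$ arbitrarily close to $1-\|x\|^2$ for which the group is still $S_\Delta$. By the implicit function theorem, such a $\varphi$ has a real critical point $\alpha^*$ near $0$, with a positive value and a negative definite Hessian. ◻
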